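\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\newcommand{\cat}{\mathcal{G}}
\newcommand{\funct}{\operatorname{Funct}(\mathcal{G},\mathcal{G})}
\newcommand{\ff}{\mathfrak{F}}
\newcommand{\fe}{\mathfrak{E}}
\newcommand{\fh}{\mathfrak{H}}
\newcommand{\fk}{\mathfrak{K}}
\newcommand{\fd}{\mathfrak{D}}
\newcommand{\fin}{\mathfrak{I}}
\newcommand{\fw}{\mathfrak{W}}
\newcommand{\fx}{\mathfrak{X}}
\newcommand{\fy}{\mathfrak{Y}}
\newcommand{\fs}{\mathfrak{S}}
\newcommand{\fid}{\ff^{\mathrm{id}}}
\newcommand{\frev}{\ff^{\mathrm{rev}}}
\newcommand{\fus}{\ff^{\mathrm{us}}}
\newcommand{\fls}{\ff^{\mathrm{ls}}}
\newcommand{\ftc}{\ff^{\mathrm{tc}}}
\newcommand{\fdisc}{\ff^{\mathrm{disc}}}
\newcommand{\fcomp}{\ff^{\mathrm{comp}}}
\newcommand{\fconn}{\ff^{\mathrm{conn}}}
\newcommand{\iter}[1]{\ff^{\circ #1}}
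\newcommand{\oa}{\Omega^\ast}
\newcommand{\occ}{\operatorname{Occ}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[theorem]
\newenvironment{claimproof}{\noindent\textit{Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Periods of motivic endofunctors of directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the iterates of a functor defined by motifs repeat. For functors of sublinear radius we classify the idempotents and prove that the period can only be one or two. With linear radius every finite monoid occurs. Whether the iterates repeat at all is undecidable for finite families of motifs.
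\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Methods for clustering a directed network are usually assembled from simpler operations, such as symmetrizing, joining vertices that lie in a common pattern, and taking a transitive closure. Functoriality, which was used in~\cite{CM} to classify clustering methods for metric spaces and in~\cite{CMRS1,CMRS2} to study asymmetric networks, passes from such operations to their composites. In~\cite{MP}, M\'emoli and Pinto made the operations themselves the object of study. They considered the vertex preserving endofunctors of the category $\cat$ of directed graphs with all self loops, showed that each is represented by a family of pointed motifs, and computed the motifs of a composite.

These endofunctors form a monoid $\funct$, and one may ask what happens when one of them is applied repeatedly. Of the nine basic examples in~\cite[Example 3.3]{MP}, seven are idempotent, the reversion has period two, and the iterates of the $m$-th power, $m\geq 2$, never repeat. Every clustering functor is idempotent as well. \emph{Is there an endofunctor of period three? Which groups and monoids can be built out of motifs?}

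The answer depends on how far the functor has to look. Call it \emph{local} if, on graphs with $n$ vertices, each arrow of the output is determined by the input within distance $o(n)$ of its ends. Every finite family of motifs gives a local functor. We prove that if all orbits of a local functor $\ff$ are periodic from the $a$-th step on, then
\[
\iter{(a+1)}=\iter{a}\qquad\text{or}\qquad \iter{(a+1)}=\frev\circ\iter{a}.
\]
Thus the reversion is the only source of periodicity. We also list the local idempotents: the full completion, the symmetric functors that only join adjacent vertices, and the functors that keep the arrows lying in some occurrence of a motif. On the other hand, once the radius may be linear in $n$, the monoid is as rich as it could be: it contains every countable product of finite monoids. Finally, although only two periods are available to a finite family of motifs, no algorithm can tell whether its iterates repeat.

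We have not found these questions in the literature, but they have neighbours. A single pointed motif defines a special case of a central Pultr functor; the work surveyed in~\cite{FT} concerns adjoints of such functors and colourings. An arrow increasing functor with finitely many motifs is one round of a Datalog program with a single reflexive binary predicate, and its iterates repeat when the program is uniformly bounded. For general programs this property is undecidable~\cite{GMSV,Mar}, whereas here it will hold for exactly three functors. Boundedness is decidable over tree-like structures~\cite{BOW}, as is termination of the chase for linear existential rules~\cite{LMTU}, and our treatment of arrow decreasing functors belongs to that line of work. All those boundedness results concern monotone sequences of stages, for which the question of the period does not arise. Two further ideas are borrowed. The use of mutually rigid graphs as labels goes back to Hedrl\'in and Pultr (see~\cite[Chapter 4]{HN}), who represented monoids by endomorphisms of one graph rather than by functors. The use of a spreading error state, and the tiling problem from which we reduce, come from Kari's work on cellular automata~\cite{Kari}.

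\subsection*{Structure of the paper.}
Section~\ref{sec:background} fixes notation and states what we use from~\cite{MP}. In Section~\ref{sec:local} we define the radius of an endofunctor and sort endofunctors by their values on two graphs with three vertices. Section~\ref{sec:periods} proves a lower bound for the product of the radius and the time needed to reach a periodic graph, and deduces the results on periods, idempotents and groups (Theorems~\ref{theo:period}, \ref{theo:idempotent} and~\ref{theo:group}). In Section~\ref{sec:universal} we characterize the semigroups that embed in $\funct$ (Theorem~\ref{theo:universal}). Section~\ref{sec:decision} shows that finite order is undecidable (Theorem~\ref{theo:undecidable}), though decidable for a single motif and for arrow increasing or arrow decreasing functors.

\section{Background and notation}\label{sec:background}

We follow the notation of~\cite{MP}, and write $[n]=\{1,\dots,n\}$. A \emph{graph} is a finite set with a reflexive relation, and a \emph{graph map} is a map preserving the relation. We reserve the word \emph{arrow}, and the notation $v\to v'$, for related pairs with $v\neq v'$. So a graph map sends each arrow to an arrow or collapses it to a vertex. An arrow $v\to v'$ is \emph{double}, written $v\leftrightarrow v'$, if also $v'\to v$, and is \emph{single} otherwise. A graph is \emph{symmetric} if all its arrows are double and \emph{oriented} if all are single. Adjacency, distance and components are always taken in the underlying undirected graph. We write $G\cap W$ for the subgraph induced on a set $W$ of vertices, and $G\hookrightarrow G'$ when $G$ is a subgraph of $G'$. The complete graph, the discrete graph and the directed line on the vertices $a_1,\dots,a_n$ are $K_n$, $D_n$ and $L_n$.

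An \emph{endofunctor} $\ff$ assigns to each graph $G$ a graph $\ff(G)$ on the same vertices, in such a way that every graph map $G\to G'$ is also a graph map $\ff(G)\to\ff(G')$. It is \emph{symmetric} if all its values are. Unions and intersections of endofunctors are taken arrow by arrow, and $\ff_1\leq\ff_2$ means that $\ff_1(G)\hookrightarrow\ff_2(G)$ for all $G$. Composition respects this order on both sides. We will use:
\begin{itemize}
\item the identity $\fid$ and the reversion $\frev$ of all arrows;
\item the symmetrizations $\fls=\fid\cap\frev$ and $\fus=\fid\cup\frev$;
\item the functors $\fdisc$ and $\fcomp$, whose values are discrete and complete;
\item the transitive closure $\ftc$, and $\fconn=\ftc\circ\fus$.
\end{itemize}
An endofunctor is \emph{arrow increasing} if $\fid\leq\ff$, and \emph{arrow decreasing} if $\ff\leq\fid$.

A family $\oa$ of \emph{pointed graphs} $(\omega,z,\widehat z)$, or \emph{motifs}, \emph{represents} the endofunctor $\ff^{\oa}$ for which $v\to v'$ in $\ff^{\oa}(G)$ when some motif has a graph map $(\omega,z,\widehat z)\to(G,v,v')$. We call such a map a \emph{witness} for the arrow. An endofunctor is \emph{finitely represented} if it is represented by a finite family. The following facts are Proposition~4.9 and Theorems~5.8, 5.5 and~6.2 of~\cite{MP}.
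\begin{enumerate}
\item[(F1)] If $\ff\neq\fdisc$ then $\fls\leq\ff$, that is, $\ff$ keeps double arrows. If $\ff\neq\fcomp$ then $\ff\leq\fconn$.
\item[(F2)] Every endofunctor is represented by some family.
\item[(F3)] $\ff^{\oa_2}\circ\ff^{\oa_1}$ is represented by the family $\oa_2\diamond\oa_1$, obtained by substituting motifs of $\oa_1$ for the edges of motifs of $\oa_2$ in all possible ways.
\item[(F4)] $\ff^{\oa_1}\leq\ff^{\oa_2}$ if and only if each motif of $\oa_1$ receives a map of pointed graphs from a motif of $\oa_2$.
\end{enumerate}
A union of endofunctors is represented by the union of the families, and an intersection by gluing pairs of motifs at both base points. So finitely represented functors are effectively closed under $\cup$, $\cap$ and $\circ$, and by (F4) their equality is decidable.

We write $\iter{t}$ for the $t$-fold composite of $\ff$. A graph $G$ is \emph{periodic} if $\iter{p}(G)=G$ for some $p\geq1$, and \emph{fixed} if $\ff(G)=G$. The \emph{transient} of $G$ is the least $t\geq 0$ for which $\iter{t}(G)$ is periodic, and $\tau_\ff(n)$ is the largest transient of a graph with at most $n$ vertices. We say that $\ff$ has \emph{finite order} if $\iter{(a+p)}=\iter{a}$ for some $a\geq0$ and $p\geq1$. In that case $\tau_\ff\leq a$, and the least possible $p$ is the \emph{period} of $\ff$.

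\section{Local endofunctors}\label{sec:local}

\begin{definition}
Let $N_r^G(v,v')$ be the set of vertices of $G$ at distance at most $r$ from $\{v,v'\}$. The \emph{radius} $\rho_\ff(n)$ is the least $r\geq 0$ such that, whenever $|G|\leq n$, each arrow $v\to v'$ of $\ff(G)$ is an arrow of $\ff\big(G\cap N^G_r(v,v')\big)$. We say that $\ff$ is \emph{local} if $\rho_\ff(n)=o(n)$.
\end{definition}

\begin{remark}\label{rem:radius}
A graph retracts onto the union of the components of $v$ and $v'$: send all other components to $v$. Hence $\rho_\ff(n)\leq n$ for every endofunctor. For the same reason, components of a motif that contain no base point can be deleted. After this deletion, the image of a witness from $\omega$ lies in $N^G_{|\omega|}(v,v')$. So finitely represented functors have bounded radius.
\end{remark}

\begin{lemma}\label{lemma:radius}
If $\ff\leq\fus$, then $\rho_{\iter{t}}\leq t\rho_\ff$ for all $t\geq 0$.
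\end{lemma}
\begin{proof}
It is enough to show that $\rho_{\fh\circ\ff}\leq\rho_\fh+\rho_\ff$ for every $\fh$. Let $|G|\leq n$, $r=\rho_\fh(n)$, $r'=\rho_\ff(n)$, and let $v\to v'$ in $\fh(\ff(G))$. This arrow lies in $\fh(\ff(G)\cap W)$, where $W=N_r^{\ff(G)}(v,v')$. Since $\ff\leq\fus$, we have $W\subseteq N_r^G(v,v')$, and therefore $\ff(G)\cap W\hookrightarrow\ff\big(G\cap N^G_{r+r'}(v,v')\big)$. Now apply $\fh$.
\end{proof}

Let $R_n=\fus(L_n)$ be the line $a_1\leftrightarrow\dots\leftrightarrow a_n$, and let $\Theta$ be $R_3$ with the extra arrow $a_1\to a_3$.

\begin{definition}
An endofunctor $\ff$ is \emph{doubling} if $\ff\leq\fus$ and $\ff(\Theta)=K_3$.
\end{definition}

\begin{proposition}\label{prop:test}
Let $\ff$ be an endofunctor. Then:
\begin{enumerate}
\item $\ff\leq\fus$ $\Leftrightarrow$ $\ff(R_3)\neq K_3$.
\item If $\ff\leq\fus$, then $\ff\leq\fid$, or $\ff\leq\frev$, or $\ff$ is doubling.
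\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $\ff\neq\fdisc$, so that $\ff$ keeps double arrows. For distinct vertices $v,v'$ of a graph $G$, let $\phi_{v,v'}$ send $v$ to $a_1$, $v'$ to $a_3$, and every other vertex to $a_2$.

(1) The implication ($\Rightarrow$) is clear. If $\ff\not\leq\fus$, some $\ff(G)$ has an arrow $v\to v'$ whose ends are not adjacent in $G$. Then $\phi_{v,v'}$ and $\phi_{v',v}$ are graph maps $G\to R_3$, and so $a_1\leftrightarrow a_3$ in $\ff(R_3)$.

(2) If $v\to v'$ is a single arrow of $G$, then $\phi_{v,v'}$ is a graph map $G\to\Theta$. If $\ff\not\leq\fid$, there is such an arrow with $v'\to v$ in $\ff(G)$, which gives $a_3\to a_1$ in $\ff(\Theta)$. If $\ff\not\leq\frev$, there is one with $v\to v'$ in $\ff(G)$, which gives $a_1\to a_3$ in $\ff(\Theta)$.
\end{proof}

\begin{remark}\label{rem:monotone}
Suppose that $\fls\leq\ff\leq\fus$. Then $\ff$ fixes all symmetric graphs. Along any orbit, the set of adjacent pairs can only shrink and the set of double arrows can only grow. In particular, a pair that carries a single arrow in $\ff(G)$ carries a single arrow in $G$. Along a periodic orbit both sets are constant. It follows that, for periodic $G$, we have $\ff(G)=G$ if $\ff\leq\fid$, and $\ff(G)=\frev(G)$ if $\ff\leq\frev$.
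\end{remark}

The next proposition disposes of the local functors that join non-adjacent vertices.

\begin{proposition}\label{prop:expanding}
If $\ff\neq\fcomp$ is local and $\ff\not\leq\fus$, then $\tau_\ff$ is unbounded.
\end{proposition}
\begin{proof}
Let $S$ be the set of all $d\geq1$ such that $a_1\to a_{d+1}$ in $\ff(R_{d+1})$. If $v,v'$ are at distance $d$ in a symmetric graph $G$, there are graph maps in both directions between $(R_{d+1},a_1,a_{d+1})$ and $(G,v,v')$, given by a shortest path and by the truncated distance from $v$ (as in~\cite[Lemma 3.16]{MP}). So $v\to v'$ in $\ff(G)$ if and only if $d\in S$.

Collapsing an edge of a line shows that $S$ is an initial segment, and $2\in S$ by Proposition~\ref{prop:test}. If $d\geq2\rho_\ff(d+1)+2$, the two ends of $R_{d+1}$ lie in different components of their neighbourhood of radius $\rho_\ff(d+1)$, and $d\notin S$ because $\ff\leq\fconn$. By locality, $S=[m]$ for some finite $m\geq2$. Thus $a_i$ and $a_j$ are joined in $\iter{t}(R_n)$ exactly when $|i-j|\leq m^t$, and the transient of $R_n$ is $\lceil\log_m(n-1)\rceil$.
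\end{proof}

\section{Periods and idempotents}\label{sec:periods}

It remains to understand doubling functors. Such a functor passes a double arrow along any strip of copies of $\Theta$. If it is also able to keep a single arrow alive forever, we can build a long strip that waits for the double arrow to arrive.

\begin{proposition}\label{prop:ladder}
Let $\ff$ be doubling, and suppose that it has a periodic graph $A$ which is not symmetric. Then, for all $n\geq2|A|$,
\[
\tau_\ff(n)\,\rho_\ff(n)\geq\frac{1}{2}\left(\left\lfloor\frac{n}{|A|}\right\rfloor-1\right).
\]
\end{proposition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,thick,dot/.style={fill=black,circle,minimum size=4pt,inner sep=0pt}]
\node[dot,label=above:$x_0$] (x0) at (0,1.6) {};
\node[dot,label=above:$x_2$] (x2) at (3,1.6) {};
\node[dot,label=above:$x_4$] (x4) at (6,1.6) {};
\node[dot,label=below:$x_1$] (x1) at (1.5,0) {};
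\node[dot,label=below:$x_3$] (x3) at (4.5,0) {};
\node[dot,label=below:$x_5$] (x5) at (7.5,0) {};
\draw[<->] (x0)--(x2); \draw[<->] (x2)--(x4);
\draw[<->] (x1)--(x3); \draw[<->] (x3)--(x5);
\draw[->,blue] (x0)--node[left]{$r_0$}(x1);
\draw[->,blue] (x2)--node[left]{$r_1$}(x1);
\draw[->,blue] (x2)--node[left]{$r_2$}(x3);
\draw[->,blue] (x4)--node[left]{$r_3$}(x3);
\draw[<->,blue] (x4)--node[right]{$r_4$}(x5);
\end{tikzpicture}
\caption{The graph $G^+$ for $N=4$. A copy of $A$, not drawn, is attached along each rung. See Proposition~\ref{prop:ladder}.}
\label{fig:ladder}
\end{figure}

\begin{proof}
Let $\iter{p}(A)=A$, let $z\to\widehat z$ be a single arrow of $A$, and put $N=\lfloor n/|A|\rfloor-1$. Take vertices $x_0,\dots,x_{N+1}$ with $x_i\leftrightarrow x_{i+2}$ for $0\leq i<N$. For $0\leq i\leq N$, join $x_i$ and $x_{i+1}$ by an arrow $r_i$, the $i$-th \emph{rung}, directed from the even index to the odd one. Attach a new copy of $A$ to each rung by identifying $z\to\widehat z$ with it. Call the result $G$, and let $G^+$ be obtained from $G$ by adding the reverse of $r_N$ (Figure~\ref{fig:ladder}). Both graphs have at most $(N+1)|A|\leq n$ vertices.

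\begin{claim}\label{claim:never}
The rung $r_0$ is not double in any $\iter{t}(G)$.
\end{claim}
\begin{claimproof}
The map that is the identity on each copy of $A$ sends the even $x_i$ to $z$ and the odd ones to $\widehat z$. It collapses the arrows $x_i\leftrightarrow x_{i+2}$, so it is a graph map $G\to A$. If $r_0$ were double in $\iter{t}(G)$, we would have $z\leftrightarrow\widehat z$ in $\iter{t}(A)$ and in all later graphs of this orbit. But $A$ is one of them.
\end{claimproof}

\begin{claim}\label{claim:eventually}
The rung $r_0$ is double in $\iter{t}(G^+)$ for $t=\tau_\ff(n)$.
\end{claim}
\begin{claimproof}
The graph $G^+$ is a union of copies of $A$ and of double arrows, so $G^+\hookrightarrow\iter{p}(G^+)$. Hence $G^+\hookrightarrow H_k\coloneqq\iter{kp}(G^+)$ for all $k$. Suppose that $r_{i+1}$ is double in $H_k$. Then $x_i\leftrightarrow x_{i+2}\leftrightarrow x_{i+1}$ in $H_k$, and there is a graph map $\Theta\to H_k$ sending $a_1\to a_3$ to $r_i$. So $r_i$ is double in $\ff(H_k)$, and hence in $H_{k+1}$. By induction $r_0$ is double in $H_N$ and at all later times. The graph $\iter{t}(G^+)$ is periodic, so it recurs at such a time.
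\end{claimproof}

Let $r=\tau_\ff(n)\rho_\ff(n)$ and $G'=G^+\cap N_r^{G^+}(x_0,x_1)$. By Claim~\ref{claim:eventually} and Lemma~\ref{lemma:radius}, $r_0$ is double in $\iter{t}(G')$. By Claim~\ref{claim:never}, $G'$ is not a subgraph of $G$, so it contains $x_{N+1}$. Give height $i$ to $x_i$ and to the new vertices of the copy of $A$ attached to $r_i$. Adjacent vertices differ in height by at most $2$, and so $r\geq N/2$.
\end{proof}

\begin{theorem}\label{theo:period}
Let $\ff$ be a local endofunctor with $\tau_\ff(n)\leq a$ for all $n$. Then
\[
\iter{(a+1)}=\iter{a}\qquad\text{or}\qquad\iter{(a+1)}=\frev\circ\iter{a}.
\]
In particular, a local endofunctor of finite order has period $1$ or $2$.
\end{theorem}
\begin{proof}
All values of $\iter{a}$ are periodic, so we must show that $\ff$ fixes all periodic graphs or reverses all of them. This is clear for $\fdisc$ and $\fcomp$. Otherwise $\fls\leq\ff\leq\fus$, by (F1) and Proposition~\ref{prop:expanding}. If $\ff\leq\fid$ or $\ff\leq\frev$, use Remark~\ref{rem:monotone}. In the remaining case $\ff$ is doubling, by Proposition~\ref{prop:test}. Since $\tau_\ff(n)\rho_\ff(n)=o(n)$, Proposition~\ref{prop:ladder} shows that every periodic graph is symmetric, and therefore fixed.
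\end{proof}

\begin{corollary}\label{coro:increasing}
The only local arrow increasing endofunctors of finite order are $\fid$, $\fus$ and $\fcomp$.
\end{corollary}
\begin{proof}
Let $\ff\neq\fid,\fcomp$ be such a functor. It is doubling by Propositions~\ref{prop:expanding} and~\ref{prop:test}, so it does not fix $L_2$, by Proposition~\ref{prop:ladder}. Hence $\ff(L_2)=K_2$, which implies $\fus\leq\ff$.
\end{proof}

We turn to idempotents. Here motifs without base points reappear.

\begin{definition}
Given a family $\Omega$ of graphs, let $\fs^\Omega$ be the endofunctor represented by all $(\omega,z,\widehat z)$ with $\omega\in\Omega$ and $z\to\widehat z$ in $\omega$. Thus $\fs^\Omega(G)$ consists of the arrows of $G$ that are used by some graph map $\omega\to G$ with $\omega\in\Omega$.
\end{definition}

\begin{theorem}\label{theo:idempotent}
A local endofunctor $\fe$ is idempotent if and only if one of the following holds:
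\begin{enumerate}
\item $\fe=\fcomp$;
\item $\fe$ is symmetric and $\fe\leq\fus$;
\item $\fe=\fs^\Omega$ for some family $\Omega$ of graphs.
\end{enumerate}
In (3), if $\fe$ is finitely represented then $\Omega$ can be taken finite.
\end{theorem}
\begin{proof}
The functors $\fcomp$ and $\fdisc$ are idempotent, and any other functor as in (2) fixes all symmetric graphs. A graph map $\omega\to G$ with $\omega\in\Omega$ is also a graph map $\omega\to\fs^\Omega(G)$, so $\fs^\Omega$ is idempotent.

Conversely, let $\fe\neq\fcomp$ be local and idempotent. Then $\tau_\fe\leq1$, and $\fe\leq\fus$ by Proposition~\ref{prop:expanding}. If $\fe$ is doubling, its values, being fixed, are symmetric by Proposition~\ref{prop:ladder}. If $\fe\leq\frev$, then $\fe=\fe\circ\fe\leq\frev\circ\frev=\fid$. So we may assume that $\fe\leq\fid$.

Let $\oa$ represent $\fe$, and let $\Omega=\{\fe(\omega)\mid(\omega,z,\widehat z)\in\oa\}$. A witness $(\omega,z,\widehat z)\to(G,v,v')$ for an arrow restricts to a graph map on $\fe(\omega)\hookrightarrow\omega$, and $z\to\widehat z$ in $\fe(\omega)$. Hence $\fe\leq\fs^\Omega$. Applying $\fe$ to a graph map $\fe(\omega)\to G$ shows that it is a graph map $\fe(\omega)\to\fe(G)$. Hence $\fs^\Omega\leq\fe$.
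\end{proof}

\begin{remark}
If the members of $\Omega$ are connected, then $\fconn\circ\fs^\Omega$ is the motivic clustering functor $\ftc\circ\ff^\Omega$ of~\cite{MP}. So pruning a graph by a local idempotent rule, and then taking components, always yields a motivic clustering.
\end{remark}

A group of endofunctors need not contain $\fid$: its neutral element may be any idempotent. In the next theorem only this one element is assumed to be local.

\begin{theorem}\label{theo:group}
Let $\Gamma\subseteq\funct$ be a group under composition whose neutral element $\fe$ is local. Then $\Gamma\subseteq\{\fe,\frev\circ\fe\}$.
\end{theorem}
\begin{proof}
Let $\ff\in\Gamma$, with inverse $\ff'$. If $\fe$ is $\fdisc$ or $\fcomp$, then $\ff=\fe\circ\ff=\fe$. Assume it is neither. Since $\ff\circ\ff'=\ff'\circ\ff=\fe$, neither $\ff$ nor $\ff'$ is $\fdisc$. In particular $\ff'(K_3)=K_3$, so $\ff(G)=K_3$ implies $\fe(G)=K_3$. As $\fe\leq\fus$, taking $G=R_3$ gives $\ff\leq\fus$.

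If $\fe$ is symmetric, then $\ff=\ff\circ\fe=\fe$ by Remark~\ref{rem:monotone}. Otherwise $\fe\leq\fid$ by Theorem~\ref{theo:idempotent}, and taking $G=\Theta$ gives $\ff\leq\fid$ or $\ff\leq\frev$. The group $\Gamma$ permutes the finitely many values of $\fe$ on a given vertex set, so these are periodic for $\ff$. By Remark~\ref{rem:monotone}, $\ff=\ff\circ\fe$ equals $\fe$ or $\frev\circ\fe$.
\end{proof}

\section{Endofunctors of linear radius}\label{sec:universal}

We now show that without locality the only restriction is the one imposed by the finiteness of the graphs.

\begin{theorem}\label{theo:universal}
A semigroup embeds in $\funct$ if and only if it embeds in a countable product of finite monoids.
\end{theorem}

The proof needs graphs with very few graph maps between them. Ours are truncations of the tournament obtained from a linear order by reversing its consecutive arrows, which also underlies Henson's antichain~\cite{Hen}. We allow them to be glued in a row, since this will be needed in Section~\ref{sec:decision}.

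\begin{definition}\label{def:band}
For $q\geq9$, the \emph{band} $B_q$ is the oriented graph on $[2q]$ in which $u\to v$ when $v-u\in\{1,-2,-3,-4\}$. Its $i$-th \emph{slot}, for $i\in[q]$, is the non-adjacent pair $\{i,i+q\}$, with the two orientations
\[
s_i^1\coloneqq(i,i+q),\qquad s_i^0\coloneqq(i+q,i).
\]
Take copies $\iota_0(B_q),\dots,\iota_k(B_q)$, called \emph{cells}, and for $j<k$ identify $\iota_j(q)$ with $\iota_{j+1}(1)$ and $\iota_j(2q)$ with $\iota_{j+1}(1+q)$. Thus $\iota_j(s_q^b)=\iota_{j+1}(s_1^b)$ for $b=0,1$. A \emph{chain} is any graph obtained from this one by putting at most one arrow on each slot and adding isolated vertices.
\end{definition}

\begin{lemma}\label{lemma:band}
Let $G$ be a chain made of copies of $B_{q'}$. Every non-constant graph map $\phi\colon B_q\to G$ has the form $\phi(u)=\iota_j(u+c)$ for some $j$ and $c$.
\end{lemma}
\begin{proof}
We first find the directed triangles of $G$. Each non-isolated vertex lies in one cell or in two consecutive cells, and adjacent vertices share a cell. So three pairwise adjacent vertices lie in a common cell. The slots of a cell are disjoint, and the ends of a slot differ by more than $8$, so no triangle uses a slot. Three numbers from $\{1,-2,-3,-4\}$ add up to zero only if they are $1,1,-2$. Hence the directed triangles are the triples of consecutive vertices of a cell.

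Let $\Delta_u=\{u,u+1,u+2\}\subseteq B_q$. As $G$ is oriented, $\phi$ sends $\Delta_u$ to a single vertex or bijectively onto a directed triangle. Since $\Delta_u$ and $\Delta_{u+1}$ share two vertices and $\phi$ is not constant, the second alternative holds for all $u$.

Next, $\phi(u)\neq\phi(u+3)$. Indeed, one of $u-1$ and $u+4$ is a vertex $w$ of $B_q$, and $u+3\to w\to u$. Equality would force $\phi(w)=\phi(u)=\phi(u+3)$, and two consecutive vertices would be identified.

So $\phi(\Delta_u)$ and $\phi(\Delta_{u+1})$ are distinct directed triangles sharing the arrow $\phi(u+1)\to\phi(u+2)$. They lie in the same cell, because different cells share at most a slot. Therefore $\phi=\iota_j\circ\psi$ for one $j$. The only arrows of a band that lie in two directed triangles are those of the form $v\to v+1$. It follows that, for $1\leq u\leq 2q-3$,
\[
\psi(u+2)=\psi(u+1)+1,\qquad\{\psi(u),\psi(u+3)\}=\{\psi(u+1)-1,\ \psi(u+2)+1\}.
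\]
The first equality gives $\psi(u)=u+c$ for $1<u<2q$, and the second extends this to $u=1$ and $u=2q$.
\end{proof}

For $J\subseteq[q]$, let $B_{q,J}$ be $B_q$ together with the arrows $s_i^1$, $i\in J$, and write $B_{q,i}=B_{q,\{i\}}$. A translation must send the arrow $i\to i+q$ to an arrow of the same length. So Lemma~\ref{lemma:band} has the following consequence.

\begin{corollary}\label{coro:rigid}
A non-constant graph map $B_{q,i}\to B_{q',J}$ exists only if $q=q'$ and $i\in J$, and it is then the identity.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{theo:universal}]
An endofunctor acts on the finite set of graphs with vertex set $[n]$, and it is determined by these actions because it respects isomorphisms. This proves the ($\Rightarrow$) implication.

For ($\Leftarrow$), let $T$ be the product, over $q\geq9$, of the monoids of all maps $[q]\to[q]$. We let maps act on the right, and for $g\in T$ and $i\in[q]$ we write $ig$ for the image of $i$ under the $q$-th coordinate of $g$. By Cayley's theorem every countable product of finite monoids embeds in $T$, so it suffices to embed $T$.

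A \emph{marking} of a finite set $V$ is a set $M$ of triples $(q,i,\phi)$ with $q\geq9$, $i\in[q]$ and $\phi\colon[2q]\to V$. For a graph $G$ on $V$, let $\occ(G)$ be the marking formed by the triples for which $\phi\colon B_{q,i}\to G$ is a graph map. Let $\langle M\rangle$ be the smallest graph on $V$ with $M\subseteq\occ\langle M\rangle$. For $g\in T$ put
\[
gM\coloneqq\{(q,i,\phi)\mid(q,ig,\phi)\in M\},
\]
so that $h(gM)=(hg)M$. Call $M$ \emph{closed} if $\occ\langle gM\rangle\subseteq gM$ for all $g\in T$; these inclusions are then equalities. The set of all triples is closed, and intersections of closed markings are closed. So there is a smallest closed marking $M(G)$ containing $\occ(G)$. Define
\[
\ff_g(G)\coloneqq\langle gM(G)\rangle.
\]

\emph{Each $\ff_g$ is an endofunctor.} Let $\psi\colon G\to G'$ be a graph map, and let
\[
M=\{(q,i,\phi)\mid(q,i,\psi\circ\phi)\in M(G')\}.
\]
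Then $\occ(G)\subseteq M$, and $\psi$ is a graph map $\langle hM\rangle\to\langle hM(G')\rangle$ for every $h\in T$. If $(q,i,\phi)\in\occ\langle hM\rangle$, it follows that $(q,i,\psi\circ\phi)\in\occ\langle hM(G')\rangle=hM(G')$, that is, $(q,i,\phi)\in hM$. So $M$ is closed, $M(G)\subseteq M$, and $\psi$ is a graph map $\ff_g(G)\to\ff_g(G')$.

\emph{We have $\ff_h\circ\ff_g=\ff_{hg}$.} As $M(G)$ is closed, $\occ(\ff_g(G))=gM(G)$, and this marking is closed too. Thus $M(\ff_g(G))=gM(G)$, and $\ff_h(\ff_g(G))=\langle(hg)M(G)\rangle$.

\emph{The functor $\ff_g$ determines $g$.} Let $G=B_{q,j}$, and let $C$ be the set of all triples whose map is constant. By Corollary~\ref{coro:rigid}, for every $g\in T$,
\[
g\occ(G)=C\cup\{(q,i,\mathrm{id})\mid i\in J\},\qquad\text{where }J=\{i\in[q]\mid ig=j\}.
\]
The graph of this marking is $B_{q,J}$ if $J\neq\emptyset$, and is discrete otherwise. By Corollary~\ref{coro:rigid} and the connectedness of bands, $\occ(G)$ is closed. So $s_i^1$ is an arrow of $\ff_g(B_{q,j})$ exactly when $ig=j$.
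\end{proof}

\begin{corollary}
Every finite monoid and every countable residually finite group embeds in $\funct$. For each $p\geq1$ there is an endofunctor of period $p$ with $\iter{(p+1)}=\ff$.
\end{corollary}

Since $\rho_\ff(n)\leq n$ always holds, the hypothesis $o(n)$ in Theorems~\ref{theo:period} and~\ref{theo:group} cannot be relaxed to $O(n)$. The bound on the transients cannot be dropped either.

\begin{example}\label{ex:cycle}
Let $3\leq p\leq q$, and let $\ff$ be represented by all $(B_{q,i},u,v)$ with $i\in[p]$ and $u\to v$ in $B_{q,i+1}$, the index $i+1$ being taken modulo $p$. By Corollary~\ref{coro:rigid}, $\ff(B_{q,i})=B_{q,i+1}$. So a finitely represented functor can have an orbit of length $p$. By Theorem~\ref{theo:period}, any such functor has arbitrarily long transients on other graphs.
\end{example}

\section{Deciding finite order}\label{sec:decision}

Given a finite family $\oa$, can one tell whether $\ff^{\oa}$ has finite order? The difficulty lies entirely with the doubling functors.

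\subsection{Decidable cases}

We use Rabin's theorem~\cite{Rab} that the monadic second-order theory of the infinite $d$-ary tree is decidable. Reducing boundedness to a question about trees is a standard method; see~\cite{BOW} for a much more general framework.

\begin{proposition}\label{prop:decidable}
Finite order of $\ff=\ff^{\oa}$ is decidable for the finite families $\oa$ such that $\ff$ is arrow increasing or is not doubling. These include all families with $\ff$ arrow decreasing and all families with a single motif.
\end{proposition}
\begin{proof}
If a single motif represents $\ff\leq\fus$, its base points are equal or adjacent, so $\ff\leq\fid$ or $\ff\leq\frev$. Such functors are not doubling, which proves the last sentence. The arrow increasing case follows from Corollary~\ref{coro:increasing} and (F4). If $\ff\not\leq\fus$, then $\ff$ has finite order only when $\ff=\fcomp$, by Proposition~\ref{prop:expanding}. If $\ff\leq\frev$, we may replace $\ff$ with $\iter{2}\leq\fid$. All these cases can be recognized by (F4).

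It remains to treat $\fdisc\neq\ff\leq\fid$. By Remark~\ref{rem:radius} we may assume that the motifs $(\omega_i,z_i,\widehat z_i)$, $i\in[m]$, are connected and contain the arrow $z_i\to\widehat z_i$. List the arrows of each $\omega_i$, with repetitions if necessary, using a common index set $[d]$. Let $\lambda$ assign a label in $[m]$ to each finite word over $[d]$. Starting from one arrow $e_\emptyset$, attach for each word $u$ a new copy of $\omega_{\lambda(u)}$ by identifying its base arrow with $e_u$, and call its listed arrows $e_{u1},\dots,e_{ud}$. Let $U(\lambda)$ be the resulting, possibly infinite, graph, and $U_k(\lambda)$ the part built from the words of length less than $k$. The arrows of $U_k(\lambda)$ are the $e_u$ with $|u|=k$. By induction on $k$, as in (F3), $v\to v'$ is an arrow of $\iter{k}(G)$ if and only if some $U_k(\lambda)$ has a graph map to $G$ sending $e_\emptyset$ to it.

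\begin{claim}
$\ff$ has finite order if and only if every $U(\lambda)$ has a finite subgraph that contains $e_\emptyset$ and is fixed by $\ff$.
\end{claim}
\begin{claimproof}
The iterates of $\ff$ decrease, so finite order means that $\iter{(k+1)}=\iter{k}$ for some $k$. In that case $\iter{k}(U_k(\lambda))$ is such a subgraph. Conversely, since $U_k(\lambda)$ depends on finitely many labels, compactness gives one $k$ such that every $U_k(\lambda)$ contains such a subgraph $W$. Each arrow of $\iter{k}(G)$ is then the image of $e_\emptyset$ under a graph map $W\to G$. Applying $\iter{(k+1)}$ to this map shows that the arrow lies in $\iter{(k+1)}(G)$.
\end{claimproof}

This condition is a monadic second-order sentence about the $d$-ary tree. Indeed, $\lambda$ is a partition into $m$ sets. A vertex of $U(\lambda)$ is named by a word $u$ and a choice of one end of $e_u$. Equality of vertices is the equivalence relation generated by the identifications, prescribed by $\lambda(u)$, among the ends of $e_u,e_{u1},\dots,e_{ud}$, so it is definable. Finally, the condition asks for a finite set $X$ of words, containing the empty word, such that each $e_u$ with $u\in X$ has a witness using only loops and arrows $e_{u'}$ with $u'\in X$. Finiteness is definable in the tree, and witnesses have bounded size. Rabin's theorem finishes the proof.
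\end{proof}

\subsection{The general case}

We will store bits in the directions of single arrows and let double arrows record errors. Substitution of motifs glues them along two vertices only, so we need a model of computation in which neighbours exchange one bit per step.

\begin{definition}
A \emph{rule} is a partial map $\delta$ from $\{0,1\}^q$ to $\{0,1\}^{q-1}$, with $q\geq9$. A \emph{run of size} $t\leq\infty$ is a family of words $y(j,s)\in\{0,1\}^q$, for $j,s\geq0$ with $j+s\leq t$, such that whenever $j+s<t$:
\begin{enumerate}
\item $y(j,s)_q=y(j+1,s)_1$;
\item $\delta(y(j,s))$ is defined and consists of the first $q-1$ bits of $y(j,s+1)$.
\end{enumerate}
\end{definition}

We think of the first $q-1$ bits of $y(j,s)$ as the state of cell $j$ at time $s$, of the first bit as its output, and of the last bit as its input. By K\H{o}nig's lemma, a rule with runs of all finite sizes has an infinite run.

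\begin{lemma}\label{lemma:rule}
It is undecidable whether a rule has an infinite run.
\end{lemma}
\begin{proof}
Kari~\cite{Kari} proved that it is undecidable whether a finite set of Wang tiles can tile the plane, even when each tile is determined by its north and west colours. Let $[k]$ be such a set. Let $f(a,a')$ be the tile, if there is one, that fits with $a$ to its west and $a'$ to its north. Placing $x(j,t)$ at the point $(j+t,j)$ identifies the tilings of an octant with the arrays satisfying
\begin{equation}\label{eq:tiling}
x(j,t+1)=f\big(x(j,t),x(j+1,t)\big)\qquad\text{for all }j,t\geq0.
\end{equation}
An octant contains arbitrarily large squares, so such an array exists if and only if the plane can be tiled.

Encode $a\in[k]$ by the word $c(a)=11\,0^a\,1\,0^{k+1-a}$ of length $\ell=k+4$. In a concatenation of codewords, the factor $11$ occurs exactly at their beginnings. A \emph{state} is a pair $(a,w)$, where $a\in[k]$ and $w$ is a proper, possibly empty, prefix of a codeword. Its output is the bit $c(a)_{|w|+1}$. On input $b$ it moves to $(a,wb)$ if this is a state, and to $(f(a,a'),\emptyset)$ if $wb=c(a')$ and $f(a,a')$ is defined. There are no other moves. For large $q$, encode the states by distinct words of length $q-1$ that begin with their outputs. The moves then define a rule $\delta$.

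An array satisfying~\eqref{eq:tiling} gives an infinite run: at time $\ell t+r$, with $0\leq r<\ell$, cell $j$ holds $x(j,t)$ and the first $r$ bits of $c(x(j+1,t))$. Conversely, consider an infinite run. In each cell, $w$ is empty at the times of one residue class modulo $\ell$. From the first such time on, both the input and the output of the cell are concatenations of codewords beginning at these times. Comparing the occurrences of $11$ shows that cells $j$ and $j+1$ have the same residue class. So all cells have the same residue $t_0<\ell$, and the tiles $x(j,t)$ held at the times $t_0+\ell t$ satisfy~\eqref{eq:tiling}.
\end{proof}

\begin{theorem}\label{theo:undecidable}
It is undecidable whether the endofunctor represented by a given finite family of pointed graphs has finite order.
\end{theorem}
\begin{proof}
Fix a rule $\delta$. For $y\in\{0,1\}^q$, let $B(y)$ be $B_q$ together with the arrows $s_i^{y_i}$, $i\in[q]$. For $i<q$ and $b\in\{0,1\}$, consider the functors represented as follows:
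\begin{itemize}
\item $\fk$, by all $(B(y),u,v)$ with $u\to v$ in $B_q$;
\item $\fd_i^b$, by all $(B(y),s_i^b)$ such that $\delta(y)$ is undefined or $\delta(y)_i=b$;
\item $\fin^b$, by all $(B(y),s_q^b)$ with $y_q=b$.
\end{itemize}
So $\fk\leq\fid$ keeps the bands whose slots are all filled, the $\fd_i^b$ write the next state, and $\fin^b$ detects the input $b$. Put
\[
\fd=\bigcup_{i,b}\fd_i^b,\qquad\fh=\fk\cup\fd,\qquad\fw^b=\fk\cup\bigcup_{(i,c)\neq(1,b)}\fd_i^c,
\]
so that $\fh=\fw^b\cup\fd_1^b$. Let $\fy$ be represented by all pointed graphs obtained from one of the above motifs of $\fh$ by adding the reverse of one of its arrows. Finally, let
\[
\fx=\fy\cup\big(\fd\cap(\fk\circ\fh)\big)\cup\bigcup_{b}\big(\fw^b\cap(\fin^b\circ\fh)\big),\qquad\ff=\fh\cup(\fus\circ\fx).
\]
The three terms of $\fx$ detect three errors: a degenerate witness, a written bit used as part of a band, and an input that was not written as an output. A finite family representing $\ff$ can be computed from $\delta$. The base points of each motif of $\fh$ and $\fy$ are adjacent, and $\fk\neq\fdisc$, so $\fls\leq\ff\leq\fus$. By Lemma~\ref{lemma:rule}, it suffices to show that $\ff$ has finite order if and only if $\delta$ has no infinite run.

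\medskip
Suppose first that $y$ is an infinite run. Fix $n$, and glue cells $\iota_0,\dots,\iota_n$ as in Definition~\ref{def:band}. For $-1\leq k\leq n$, let $G(k,s)$ be the graph on their vertices formed by the bands $\iota_j(B_q)$ and the arrows $\iota_j(s_i^{y(j,s)_i})$, for $0\leq j\leq k$ and $i<q$. It is discrete for $k=-1$ and a chain otherwise. In it, the $q$-th slot of cell $j<k$ holds the bit $y(j+1,s)_1=y(j,s)_q$, and that of cell $k$ is empty. By Lemma~\ref{lemma:band}, the non-constant graph maps from the graphs $B(y')$ to $G(k,s)$ are exactly the maps $\iota_j\colon B(y(j,s))\to G(k,s)$ with $j<k$. Hence, for $k\geq0$,
\[
\fh(G(k,s))=G(k-1,s+1).
\]
Moreover, $\fx(G(k,s))$ is discrete. The functor $\fy$ produces nothing, because the $\iota_j$ are injective and a chain is oriented. The functor $\fd$ produces only arrows on slots, and $\fk\circ\fh$ only arrows of bands. The functor $\fin^b\circ\fh$ produces only arrows $\iota_j(s_q^b)=\iota_{j+1}(s_1^b)$, and $\fw^b$ produces none of these. Therefore $\ff(G(k,s))=G(k-1,s+1)$, and the transient of $G(n,0)$ is $n+1$. So $\ff$ does not have finite order.

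\medskip
For the converse, let $G$ be any graph and write $G_s=\iter{s}(G)$. Call a map $\phi$ from $[2q]$ to the vertices of $G$ \emph{live at time $s$} if, for some $y$, it sends every arrow of $B(y)$ to a single arrow of $G_s$. This word is unique, and we denote it by $y_\phi(s)$.

\begin{claim}\label{claim:clean}
A single arrow $e$ of $G_{s+1}$ lies in $\fh(G_s)$ and not in $\fx(G_s)$. Every witness for $e\in\fh(G_s)$ is live at time $s$.
\end{claim}
\begin{claimproof}
The graph $\fus(\fx(G_s))$ is a symmetric subgraph of $G_{s+1}$, so it does not contain $e$. This gives the first assertion. If a witness collapsed an arrow or sent it to a double arrow, it would remain a graph map after adding the reverse of that arrow. Then $e$ would lie in $\fy(G_s)$.
\end{claimproof}

In particular, if $\phi$ is live at time $s+1$, then
\begin{equation}\label{eq:live}
\phi\colon B(y_\phi(s+1))\to\fh(G_s)\quad\text{is a graph map.}
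\end{equation}

\begin{claim}\label{claim:past}
If $\phi$ is live at time $s+1$, then it is live at time $s$, and $\delta(y_\phi(s))$ is defined and consists of the first $q-1$ bits of $y_\phi(s+1)$.
\end{claim}
\begin{claimproof}
Let $e$ be the image of an arrow of $B_q$. By~\eqref{eq:live}, $e$ lies in $\fk(\fh(G_s))$. As it is not in $\fx(G_s)$, it is not in $\fd(G_s)$. So it lies in $\fk(G_s)\hookrightarrow G_s$. By Remark~\ref{rem:monotone}, $e$ is single in $G_s$, and the image of each slot carries a single arrow of $G_s$. Thus $\phi$ is live at time $s$. For $i<q$, the graph $\fd(G_s)\hookrightarrow G_{s+1}$ contains $\phi(s_i^b)$ for both values of $b$ if $\delta(y_\phi(s))$ is undefined, and for $b=\delta(y_\phi(s))_i$ otherwise. Since this slot carries a single arrow of $G_{s+1}$, the claim follows.
\end{claimproof}

\begin{claim}\label{claim:next}
If $\phi$ is live at time $s+1$, there is a map $\phi'$, live at time $s$, with $\phi'(1)=\phi(q)$ and $\phi'(1+q)=\phi(2q)$.
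\end{claim}
\begin{claimproof}
Let $b=y_\phi(s+1)_q$ and $e=\phi(s_q^b)$. By~\eqref{eq:live}, $e$ lies in $\fin^b(\fh(G_s))$. As it is not in $\fx(G_s)$, it is not in $\fw^b(G_s)$. So it lies in $\fd_1^b(G_s)$. A witness $\phi'$ for this satisfies $\phi'(s_1^b)=\phi(s_q^b)$, and is live at time $s$ by Claim~\ref{claim:clean}.
\end{claimproof}

Suppose that $G_{t+1}$ has a single arrow. Claim~\ref{claim:clean} gives a map $\phi_0$ that is live at time $t$. Claim~\ref{claim:next} gives maps $\phi_1,\dots,\phi_t$, each glued to the previous one, with $\phi_j$ live at time $t-j$. By Claim~\ref{claim:past}, the words $y(j,s)=y_{\phi_j}(s)$ are defined for $j+s\leq t$ and form a run of size $t$.

If $\delta$ has no infinite run, then for some $t$ it has no run of size $t$. So $\iter{(t+1)}(G)$ is symmetric for every $G$, and $\iter{(t+2)}=\iter{(t+1)}$ by Remark~\ref{rem:monotone}.
\end{proof}

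\begin{corollary}
Among finite families $\oa$ for which $\ff=\ff^{\oa}$ has finite order, the least $a$ with $\iter{(a+2)}=\iter{a}$ is not bounded by any computable function of $\oa$.
\end{corollary}
\begin{proof}
Such an $a$ exists by Theorem~\ref{theo:period}. For each $a$ the equality is decidable by (F3) and (F4). A computable bound would thus contradict Theorem~\ref{theo:undecidable}.
\end{proof}

\section{Discussion}

The functor $\widehat\ff$ on extended networks defined in~\cite[Section 7]{MP} applies $\ff$ to each sublevel graph. The assignment $\ff\mapsto\widehat\ff$ is injective and respects composition, so the results above also describe the idempotents and periods of these network methods.

We do not know how many motifs are needed for undecidability; two is the first number not excluded by Proposition~\ref{prop:decidable}. Nor do we know which finite monoids can be realized by finitely represented functors. Theorems~\ref{theo:idempotent} and~\ref{theo:group} describe the idempotents and the subgroups of any such realization.

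\end{document}
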